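# On Average Versus Discounted Reward Temporal-Difference Learning: The Controlled Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsitsiklis and Van Roy (2002) proved that, under a fixed policy, the limit of discounted temporal-difference (TD) learning with linear function approximation approaches that of average reward TD as the discount factor $\alpha$ tends to 1. They argued informally that the transients are also similar, and conjectured that the similarities extend to controlled processes. We prove that, for almost every reward vector, the equilibria of the two controlled algorithms correspond to within $O(1-\alpha)$. The result covers $\varepsilon$-greedy and Boltzmann action selection and allows multiple equilibria. We then compare entire runs. For Boltzmann selection with noisy rewards, again for almost every reward vector, discounted TD follows a convergent run of average reward TD uniformly over all time, with high probability. An example shows that both statements can fail for exceptional rewards. For a fixed policy, we obtain the best constant in the original theorem and a pathwise version that holds at every iteration.

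**Keywords:** average reward, discounting, function approximation, Sarsa, temporal-difference learning

## 1. Introduction

Problems with an average reward objective are often solved with a discount factor $\alpha$ near 1. For exact dynamic programming, this practice is justified by Blackwell (1962). For temporal-difference (TD) learning with linear function approximation, it was examined by Tsitsiklis and Van Roy (2002), who reached two conclusions about a Markov chain operated under a fixed policy.

(a) Up to an additive constant, the limit of discounted TD tends to the limit of average reward TD as $\alpha\uparrow1$. This is their Proposition 1.

(b) With a suitably scaled constant basis function, the transients of the two algorithms are similar. This was supported by an informal argument.

They closed with the conjecture that the similarities extend to the controlled case, in which the policy changes with the weights.

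Later work has clarified the fixed policy and lookup table settings. Liu and Olshevsky (2021), Devraj and Meyn (2022), and Sakha, Kamalapurkar, and Meyn (2026) obtain error or covariance bounds that remain useful as $\alpha\uparrow1$, by treating the constant component separately. Reward centering (Naik et al., 2024) has the same purpose. Finite-time bounds for average reward TD appear in Zhang, Zhang, and Maguluri (2021) and Tian et al. (2026).

Less is known about control with function approximation. Equilibria exist (de Farias & Van Roy, 2000), and convergence holds when the policy is sufficiently insensitive to the weights (Melo, Meyn, & Ribeiro, 2008). The closest work on the limit $\alpha\uparrow1$ is Van Roy (2006), which bounds the performance loss at equilibria under state aggregation. To our knowledge, none of these results matches the equilibria or the runs of the two controlled algorithms.

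Can average reward TD learn a policy that discounted TD misses for every $\alpha<1$? When several limits are possible, do the two algorithms select the same one? We show that a policy can indeed be missed, so the unrestricted conjecture is false. However, this happens only for a null set of rewards. For all other rewards, the equilibria correspond to within $O(1-\alpha)$. Under Boltzmann action selection with noisy rewards, and again outside a null set, the discounted algorithm also follows convergent runs of the average reward algorithm all the way to their limits. Neither result restricts the sensitivity of the policy to the weights.

We treat TD(0) only. Section 2 defines the algorithms, Section 3 compares their equilibria, Section 4 compares their runs, and Section 5 concludes.

## 2. Temporal-difference learning algorithms

Consider a finite Markov decision process. Let $S$ be the set of its $n$ state–action pairs $x=(s,u)$, and let $p(\bar s\mid x)$ be its transition probabilities. A policy is a vector $\sigma\in\Re^n$, where $\sigma(s,u)$ is the probability of action $u$ at state $s$. It induces a transition matrix on $S$,
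$$P_\sigma(x,\bar x)=p(\bar s\mid x)\,\sigma(\bar x),\qquad \bar x=(\bar s,\bar u).$$
We call $\sigma$ *positive* if all its entries are positive, and assume that $P_\sigma$ is then irreducible. Aperiodicity is not needed. Let $\pi_\sigma$ be the invariant distribution, which is a rational function of $\sigma$, and let $D_\sigma=\mathrm{diag}(\pi_\sigma)$. We write $\langle J,\bar J\rangle_\pi=\sum_x\pi(x)J(x)\bar J(x)$, with norm $\|\cdot\|_\pi$, and $e=(1,\dots,1)'$.

The reward observed at time $t$ is $g(x_t)+w_t$, where $g\in\Re^n$. The noises $w_t$ are i.i.d., bounded, of zero mean, and independent of the random numbers used to draw states and actions. They may be identically zero unless we say otherwise. Let $\mathcal F_t$ be the history $(x_0,w_0,\dots,w_{t-1},x_t)$.

The basis functions $\phi_1,\dots,\phi_K$ are the columns of a matrix $\Phi$, with rows $\phi(x)'$. We assume that $\phi_1,\dots,\phi_K,e$ are linearly independent. The step sizes are
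$$\gamma_t=a(t+t_0)^{-\beta},\qquad a>0,\quad t_0\ge1,\quad \tfrac12<\beta\le1 .$$
Note that $\gamma_t-\gamma_{t+1}=O(\gamma_t^2)$. The letters $B$ and $c$ denote positive constants that may change from line to line but never depend on $\alpha$ or $t$.

### 2.1. Discounted TD(0)

Discounted TD(0) uses an additional basis function $Ce$. Let $r\in\Re^K$ hold the weights of $\phi_1,\dots,\phi_K$, and let $\mu$ be $(1-\alpha)C$ times the weight of $Ce$. The approximate value function is then
$$\tilde J^{(\alpha)}=\Phi r+\frac{\mu}{1-\alpha}\,e .$$
With $\eta=(1-\alpha)C^2$, the algorithm reads
$$d_t=g(x_t)+w_t-\mu_t+\big(\alpha\phi(x_{t+1})-\phi(x_t)\big)'r_t, \tag{1}$$
$$r_{t+1}=r_t+\gamma_td_t\phi(x_t),\qquad \mu_{t+1}=\mu_t+\eta\gamma_td_t . \tag{2}$$
These are also the reward centering updates of Naik et al. (2024). We write $z=(r,\mu)$ and keep $\eta>0$ fixed as $\alpha$ varies.

Thus $C$ grows like $(1-\alpha)^{-1/2}$. The formula for $C$ in Tsitsiklis and Van Roy (2002), which grows like $(1-\alpha)^{-1}$, should be read as a formula for $C^2$. Otherwise $\eta\to\infty$, and already $r_2$ contains the term $-\eta\gamma_0\gamma_1d_0\phi(x_1)$, which is in general unbounded as $\alpha\uparrow1$.

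### 2.2. Average reward TD(0)

By average reward TD(0) we mean (1)–(2) with $\alpha=1$. This is the differential form of the method (Sutton & Barto, 2018, Chapter 10). The form due to Tsitsiklis and Van Roy (1999) instead updates $\mu$ by
$$\mu_{t+1}=\mu_t+\eta\gamma_t\big(g(x_t)+w_t-\mu_t\big). \tag{3}$$
The two forms have the same expected update in steady state, so Section 3 applies to both. Proposition 3 relates their runs under a fixed policy.

### 2.3. Action selection and equilibria

Actions are chosen from a vector of scores $q\in\Re^n$, formed in either of two standard ways.

1. *Sarsa scores:* $q=\Phi r$.
2. *Lookahead scores:* $q=g+\alpha P_\sigma\Phi r$. Here the basis functions depend only on the state, so $P_\sigma\Phi$ does not depend on $\sigma$.

A *rule* is a closed set $\mathcal R\subset\Re^n\times\Re^n$ of pairs $(q,\sigma)$, where $\sigma$ is a positive policy and every $q$ occurs. At time $t$, the algorithm computes $q_t$ from $r_t$, selects $\sigma_t$ with $(q_t,\sigma_t)\in\mathcal R$ by a fixed convention, and draws $x_{t+1}$ from $P_{\sigma_t}(x_t,\cdot)$.

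We call a rule *tame* if it is definable in an o-minimal expansion of the real field. It suffices that it be described by finitely many equations and inequalities in polynomials and exponentials (Wilkie, 1996). We call a rule *analytic* if $\sigma$ is a real analytic function of $q$. The main examples are as follows.

- A fixed policy is tame and analytic.
- The $\varepsilon$-greedy rule, with $\varepsilon>0$ and all randomizations among tied best actions allowed, is tame.
- The Boltzmann rule $\sigma(s,u)\propto\exp(q(s,u)/\theta)$, at any temperature $\theta>0$, is tame and analytic. So is its mixture with the uniform policy.

Let $\Psi=[\Phi,\ \eta e]$, with rows $\psi(x)'$. For frozen $z$ and $\sigma$, the vector of expected temporal differences is
$$y=g-\mu e-(I-\alpha P_\sigma)\Phi r, \tag{4}$$
and the expected update direction in steady state is
$$h_\alpha(z,\sigma)=\Psi'D_\sigma y=\Psi'D_\sigma g-M_{\alpha,\sigma}z,\qquad M_{\alpha,\sigma}=\Psi'D_\sigma\big[(I-\alpha P_\sigma)\Phi,\ e\big].$$
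An *equilibrium* is a pair $(z,\sigma)$ with $h_\alpha(z,\sigma)=0$ and $(q,\sigma)\in\mathcal R$. We denote the set of equilibria by $\mathcal E_\alpha(g)$. For a fixed policy, these are the limits identified by Tsitsiklis and Van Roy (1997, 1999).

The last row of $h_\alpha=0$ gives $\mu=\pi_\sigma'g$ when $\alpha=1$, and $(1-\alpha)\pi_\sigma'\tilde J^{(\alpha)}=\pi_\sigma'g$ when $\alpha<1$. Hence the average reward identity of the original theorem holds at every equilibrium.

We record a standard fact.

**Lemma 1.** *For positive $\sigma$ and $\alpha\in[0,1]$, the matrix $M_{\alpha,\sigma}$ is nonsingular. The eigenvalues of $M_{1,\sigma}$ have positive real parts.*

**Proof:** Dropping the subscript $\sigma$, we have
$$\langle J,(I-P)J\rangle_\pi=\tfrac12\sum_{x,\bar x}\pi(x)P(x,\bar x)\big(J(x)-J(\bar x)\big)^2,$$
which is positive unless $J$ is constant. Since $\pi'(I-P)=0$, the matrix $M_{1,\sigma}$ is block triangular, with diagonal blocks $\Phi'D(I-P)\Phi$ and $\eta$. Both have positive definite symmetric parts.

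If $\alpha<1$ and $M_{\alpha,\sigma}z=0$, then $J=\Phi r+\mu e/(1-\alpha)$ satisfies $0=\langle J,(I-\alpha P)J\rangle_\pi\ge(1-\alpha)\|J\|_\pi^2$. Hence $z=0$. $\square$

## 3. Asymptotic behavior

Because $\mathcal R$ is closed, any limit of discounted equilibria as $\alpha\uparrow1$ is an average reward equilibrium. The difficulty lies in the converse and in the rate. The equilibrium conditions are nonlinear, may be nonsmooth, and may have many solutions.

**Proposition 1.** *For every tame rule, there is a closed set $N\subset\Re^n$ of Lebesgue measure zero such that the following hold for all $g\notin N$.*

(a) *For every $R$, there is a $B$ such that, for $\alpha\in[1-1/B,1]$, every equilibrium with $|z|\le R$ in either of the sets $\mathcal E_\alpha(g)$ and $\mathcal E_1(g)$ is within $B(1-\alpha)$ of an equilibrium in the other.*

(b) *If the action probabilities allowed by the rule are bounded away from zero, the restriction $|z|\le R$ can be dropped. The Hausdorff distance between the two sets is then $O(1-\alpha)$.*

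The distance includes the policy $\sigma$, so the average rewards of corresponding equilibria also differ by $O(1-\alpha)$.

The proof writes the equilibria for all $\alpha$ and $g$ as level sets within a single set, on which discounting acts as a small perturbation of the reward. We use the following case of Theorem 1 of Ioffe (2007).

> Let $Z$ be a closed definable subset of a Euclidean space, and let $F$ be a polynomial map into $\Re^n$. For every $g$ outside a definable set of dimension less than $n$, and every $\bar\zeta\in Z$ with $F(\bar\zeta)=g$, there is a $\kappa$ such that
> $$\mathrm{dist}\big(\zeta,\ Z\cap F^{-1}(\bar g)\big)\le\kappa\,|F(\zeta)-\bar g| \tag{5}$$
> for all $\zeta\in Z$ near $\bar\zeta$ and all $\bar g$ near $g$.

Sard-type arguments for generic regularity are classical. A recent use for a related learning model is in *Coarse learning in Markov decision problems* (2026). The iteration below is that of Lyusternik and Graves (Graves, 1950).

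**Proof:** Treat $y$ as a free variable. By (4), the scores are $q=\Phi r$ in the Sarsa case and $q=\Phi r+\mu e+y$ in the lookahead case. With this meaning of $q$, let
$$Z=\{\zeta=(z,\sigma,y):\ (q,\sigma)\in\mathcal R,\ \ \Psi'D_\sigma y=0\}. \tag{6}$$
This set is closed and definable, and it depends on neither $\alpha$ nor $g$. Define the polynomial maps
$$F(\zeta)=y+\mu e+(I-P_\sigma)\Phi r,\qquad H(\zeta)=P_\sigma\Phi r .$$
By (4), the elements of $\mathcal E_\alpha(g)$ correspond exactly to the solutions in $Z$ of
$$F(\zeta)+(1-\alpha)H(\zeta)=g. \tag{7}$$

Let $N$ be the closure of the exceptional set in Ioffe's theorem. Taking the closure of a definable set preserves its dimension, so $N$ is null. Fix $g\notin N$ and $R$. By (4), solutions of (7) with $|z|\le R$ satisfy $|\zeta|\le R_1$, for some $R_1$ independent of $\alpha$.

There are $\kappa,\rho>0$ such that (5) holds whenever
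$$\zeta\in Z,\qquad|\zeta|\le R_1+1,\qquad|F(\zeta)-g|\le\rho,\qquad|\bar g-g|\le\rho .$$
Otherwise, violations with $\kappa=j$ and $\rho=1/j$ would accumulate at a point of $Z\cap F^{-1}(g)$, contradicting the theorem at that point. Let $L$ bound both $|H|$ and the Lipschitz constant of $H$ on the ball of radius $R_1+1$. Take $\alpha$ so close to 1 that $L(1-\alpha)\le\rho$ and $\vartheta:=\kappa L(1-\alpha)\le1/2$.

If $\zeta$ solves (7) and $|\zeta|\le R_1$, then $|F(\zeta)-g|\le L(1-\alpha)$. By (5), $\zeta$ is within $\vartheta$ of $Z\cap F^{-1}(g)$.

Conversely, let $\zeta_0\in Z\cap F^{-1}(g)$, with $|\zeta_0|\le R_1$. Given $\zeta_j$, put $g_j=g-(1-\alpha)H(\zeta_j)$, and let $\zeta_{j+1}$ be a point of $Z\cap F^{-1}(g_j)$ nearest to $\zeta_j$. As long as the sequence stays in the ball, (5) shows that this point exists, that $|\zeta_1-\zeta_0|\le\vartheta$, and that
$$|\zeta_{j+1}-\zeta_j|\le\kappa|g_j-g_{j-1}|\le\vartheta|\zeta_j-\zeta_{j-1}| .$$
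By induction, the sequence stays within $2\vartheta\le1$ of $\zeta_0$ and converges. Its limit lies in $Z$ and solves (7). This proves (a).

In case (b), the policies lie in a compact set of positive policies. By Lemma 1, $z=M_{\alpha,\sigma}^{-1}\Psi'D_\sigma g$ is bounded uniformly over this set and over $\alpha\in[0,1]$. A single $R$ therefore covers all equilibria. $\square$

For a fixed policy there are no exceptional rewards, and the constant can be determined. Write $P$ and $\pi$ for the transition matrix and invariant distribution, let $\Gamma=I-e\pi'$, and let $\tilde J=\Phi r$ at the average reward equilibrium. Define
$$\lambda=\max\{\langle J,PJ\rangle_\pi:\ \pi'J=0,\ \|J\|_\pi=1\}<1 .$$

**Proposition 2.** *Under a fixed policy, for all basis functions, all rewards, and all $\alpha\in(0,1)$,*
$$\big\|\Gamma\tilde J^{(\alpha)}-\Gamma\tilde J\big\|_\pi\le(1-\alpha)\max\Big\{\frac{\lambda}{1-\alpha\lambda},\ \frac1\alpha\Big\}\,\big\|\Gamma\tilde J\big\|_\pi .$$
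*For every chain with $\alpha\lambda\ge1/2$, equality holds, with $\Gamma\tilde J\neq0$, for some basis function and reward.*

**Proof:** Let $\Pi$ be the $\pi$-orthogonal projection onto the span $X$ of the $\Gamma\phi_k$, and let $Q=\Pi P$, acting on $X$. Put $V_\alpha=\Gamma\tilde J^{(\alpha)}$ and $V_1=\Gamma\tilde J$. At an equilibrium $\Pi y=0$, so $(I-\alpha Q)V_\alpha=\Pi g$ for all $\alpha\le1$. It follows that
$$V_1-V_\alpha=(1-\alpha)Qf,\qquad f=(I-\alpha Q)^{-1}V_1 .$$
We may assume $\|f\|_\pi=1$. Write $Qf=\ell f+v$ with $v\perp f$, so that $\ell=\langle f,Pf\rangle_\pi\le\lambda$. Then
$$\frac{\|Qf\|_\pi^2}{\|V_1\|_\pi^2}=\frac{\ell^2+\|v\|_\pi^2}{(1-\alpha\ell)^2+\alpha^2\|v\|_\pi^2}\le\max\Big\{\frac{\ell^2}{(1-\alpha\ell)^2},\ \frac1{\alpha^2}\Big\}.$$
The ratio $|\ell|/(1-\alpha\ell)$ is below $1/\alpha$ for $\ell<0$ and is increasing on $[0,1]$. This gives the bound.

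If $\alpha\lambda\ge1/2$, the first term attains the maximum in the statement. Take $K=1$ and let $\phi_1=g$ be a vector attaining $\lambda$. Then $V_\alpha=g/(1-\alpha\lambda)$, and equality holds. $\square$

In particular, the order $1-\alpha$ in Proposition 1 cannot be improved. The next example shows that the set $N$ cannot be removed.

**Example 1.** There is one decision state, with actions $u=\pm1$. The state–action pairs are labeled $(i,u)$, for $i=0,\dots,4$, where $(0,u)$ is the choice of $u$ at the decision state. For $i\le3$, the process moves from $(i,u)$ to $(i+1,u)$. From $(4,u)$, it stays put or returns to the decision state, with equal probabilities.

Let $K=1$, and let $\phi(i,u)$ equal $u,u,-u,-u,0$ for $i=0,\dots,4$. With $r^*=\frac12\ln3$, set
$$g(0,u)=4+(3r^*-2)u,\qquad g(4,u)=u,$$
and let all other rewards be zero. Use Sarsa scores and the Boltzmann rule with $\theta=1$, so that the mean of $u$ is $\tanh r$.

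The invariant probability of $(i,u)$ is $\sigma(0,u)/6$ for $i\le3$ and $\sigma(0,u)/3$ for $i=4$. Hence $\pi_\sigma'\Phi=0$, and the first component of $h_\alpha$ is $f_\alpha(r)/6$, where
$$f_\alpha(r)=4\tanh r-2-3(r-r^*)-(1-\alpha)r .$$
The second component determines $\mu$, so equilibria correspond to zeros of $f_\alpha$.

Since $\tanh r^*=1/2$, we have $f_1(r^*)=f_1'(r^*)=0$. By strict concavity, $f_1$ is negative elsewhere on $[0,\infty)$. For every $\alpha<1$, therefore, $f_\alpha$ is negative on all of $[0,\infty)$. By convexity, it has exactly one zero in $(-\infty,0)$.

The average reward of the policy given by $r$ is $(4+3r^*\tanh r)/6$. Thus average reward TD has an equilibrium that earns more than $4/5$, while the only discounted equilibrium earns less than $2/3$, however close $\alpha$ is to 1.

## 4. Transient behavior

Proposition 1 does not say which equilibrium an algorithm reaches, or by what route. We now compare runs that start from the same $x_0$ and $z_0$. We write $z_t$ for the average reward iterates and $z_t^{(\alpha)}$ for the discounted ones.

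### 4.1. Runs that share their data

Call a bounded sequence of vectors or matrices *negligible* if it has the form $V_t+o(1)$, where $\sum_t\gamma_tV_t$ converges. Bounded martingale differences are negligible with probability 1. We begin with a standard type of estimate for linear stochastic approximation.

**Lemma 2.** *Suppose that $M_t-M$ is negligible and that the eigenvalues of $M$ have positive real parts. There is a $B$ such that every solution of $v_{t+1}=(I-\gamma_tM_t)v_t+\gamma_tf_t$ satisfies*
$$|v_t|\le B\big(|v_0|+\max_{k<t}|f_k|\big).$$
*If $f_t$ is negligible, then $v_t\to0$.*

**Proof:** Write $M_t=M+V_t+o(1)$ and $G_t=\sum_{k\ge t}\gamma_kV_k$, so that $G_t\to0$. Then
$$(I-G_{t+1})(I-\gamma_tM_t)=\big(I-\gamma_tM+o(\gamma_t)\big)(I-G_t).$$
In the norm given by Lyapunov's equation for $M$, the first factor on the right has norm at most $1-c\gamma_t$ for large $t$. Consequently,
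$$\big|(I-\gamma_{t-1}M_{t-1})\cdots(I-\gamma_kM_k)\big|\le B\exp\Big(-c\sum_{j=k}^{t-1}\gamma_j\Big),\qquad k\le t .$$
Since $\sum_{k<t}\gamma_k\exp(-c\sum_{k<j<t}\gamma_j)$ is bounded, unrolling the recursion proves the first claim. It also proves the second when $f_t\to0$.

In general, write $f_t=\bar f_t+o(1)$, where $s_t=\sum_{k\ge t}\gamma_k\bar f_k\to0$. Then $v_t+s_t$ satisfies the same recursion, with forcing term $f_t-\bar f_t+M_ts_t\to0$. $\square$

Let $\hat z_t$ be the result of applying the discounted updates (1)–(2) to the data $(x_t,w_t)$ produced by the average reward run.

**Lemma 3.** *Under any rule, the following holds almost surely on the event that $\sigma_t$ converges to a positive policy. The sequence $z_t$ converges, and there is a finite $Y$, depending on the sample path, such that*
$$\sup_t|\hat z_t-z_t|\le Y(1-\alpha)\qquad\text{for all }\alpha\in[1-1/Y,1]. \tag{8}$$

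**Proof:** The updates (2) have the form $z\mapsto z+\gamma_t(b_t-M_tz-(1-\alpha)N_tz)$, where
$$b_t=\psi(x_t)(g(x_t)+w_t),\quad M_t=\psi(x_t)\big[\phi(x_t)'-\phi(x_{t+1})',\ 1\big],\quad N_t=\psi(x_t)\big[\phi(x_{t+1})',\ 0\big].$$
Let $\sigma=\lim\sigma_t$, and let $\iota_t$ be the row vector indicating $x_t$. The sequence $\iota_{t+1}-\iota_tP_{\sigma_t}$ is a martingale difference, and $\iota_{t+1}-\iota_t$ is negligible by summation by parts. Hence $\iota_t(I-P_\sigma)$ is negligible, and so is
$$\iota_t-\pi_\sigma'=\iota_t(I-P_\sigma)(I-P_\sigma+e\pi_\sigma')^{-1}.$$
The conditional means of $M_t$ and $b_t$ given $\mathcal F_t$ are linear in $\iota_t$ and continuous in $\sigma_t$. Therefore $M_t-M_{1,\sigma}$ and $b_t-\Psi'D_\sigma g$ are negligible.

Put $z^*=M_{1,\sigma}^{-1}\Psi'D_\sigma g$. Lemmas 1 and 2, with the negligible forcing term $b_t-M_tz^*$, show that $z_t\to z^*$.

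Next, $v_t=\hat z_t-z_t$ satisfies the recursion of Lemma 2 with $v_0=0$ and $f_t=-(1-\alpha)N_t(z_t+v_t)$. Thus
$$|v_t|\le B(1-\alpha)\big(1+\max_{k<t}|v_k|\big).$$
If $B(1-\alpha)\le1/2$, induction gives $|v_t|\le2B(1-\alpha)$ for all $t$. $\square$

For a fixed policy, this extends the original theorem from the limit to every iteration. For the $\varepsilon$-greedy rule, it gives a sample path analogue of Blackwell optimality.

**Proposition 3.** *Let the two algorithms use the same random numbers.*

(a) *Under a fixed policy, there is almost surely a finite $Y$ such that*
$$\sup_t|z_t^{(\alpha)}-z_t|\le Y(1-\alpha)\qquad\text{for all }\alpha\in[1-1/Y,1].$$
*If $\beta<1$ and $\bar z_t$ denotes the average reward iterates obtained with (3), then $Y$ can be chosen so that also $|z_t^{(\alpha)}-\bar z_t|\le Y(1-\alpha+\gamma_t)$ for all $t$.*

(b) *Under the $\varepsilon$-greedy rule, consider the event that $z_t$ converges and that every state has a unique best action, at every time and in the limit. Almost surely on this event, the first bound in (a) holds, and for $\alpha\ge1-1/Y$ the two runs take identical actions forever.*

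**Proof:** Under a fixed policy the two runs see the same data, so the first bound is (8).

The linear recursion for $\bar z_t$ has the same mean coefficients as that for $z_t$. It therefore converges, by the argument of Lemma 3. Put $k_t=\eta\gamma_t\phi(x_t)'\bar r_t$. Evaluated at $\bar z_t$, the update (3) exceeds the update of $\mu$ in (2) by
$$\eta\gamma_t\big(\phi(x_t)-\phi(x_{t+1})\big)'\bar r_t=k_t-k_{t+1}+O(\gamma_t^2).$$
Hence $v_t=\bar z_t+(0,k_t)-z_t$ satisfies $v_{t+1}=(I-\gamma_tM_t)v_t+O(\gamma_t^2)$. For $\beta<1$ we have $\gamma_t/\gamma_{t+1}=1+o(\gamma_t)$. So $v_t/\gamma_t$ satisfies the recursion of Lemma 2, with matrices $M_t+o(1)$ and a bounded forcing term. It follows that $\bar z_t-z_t=O(\gamma_t)$, which completes (a).

On the event in (b), $\sigma_t$ is eventually constant, so (8) holds. The gap between the best and second best scores at each state is bounded below, uniformly in $t$. By (8), the discounted scores computed from $\hat z_t$ differ from the average reward scores by $O(1-\alpha)$, uniformly in $t$. For $\alpha$ near 1, they therefore prescribe the same policy at every time. By induction on $t$, the discounted run sees the same data, and $z_t^{(\alpha)}=\hat z_t$. $\square$

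### 4.2. Boltzmann and other analytic rules

Under an analytic rule, the two runs generally use slightly different action probabilities, so we cannot expect them to share their data forever. We will show that they can share it for a time of order $(1-\alpha)^{-2}$. By then, a convergent run is near an attracting equilibrium.

The policy is now an analytic function $\sigma_\alpha(z)$, and we abbreviate $h_\alpha(z)=h_\alpha(z,\sigma_\alpha(z))$. The next lemma uses the Poisson equation method of Benveniste, Métivier, and Priouret (1990). It concerns a run with any $\alpha\in[0,1]$, and we omit the superscript. Define
$$W_t=\sum_{k<t}\big(z_{k+1}-z_k-\gamma_kh_\alpha(z_k)\big),\qquad\omega_T^2=\sum_{t\ge T}\gamma_t^2 .$$

**Lemma 4.** *Under an analytic rule, there are adapted vectors $X_t=z_t+O(\gamma_t)$ such that*
$$X_{t+1}=X_t+\gamma_th_\alpha(z_t)+\gamma_t\xi_t+O(\gamma_t^2). \tag{9}$$
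*Here $\xi_t=O(1)$ is a martingale difference, equal to $w_t\psi(x_t)$ plus a function of $(z_t,x_t,x_{t+1})$. For $|z_t|\le R$, the implied constants are deterministic and independent of $\alpha$ and $t_0$. If $\tau$ is the first $t\ge T$ with $|z_t|>R$, then*
$$E\Big[\sup_{T\le t\le\tau}|W_t-W_T|^2\Big]\le B\omega_T^2 . \tag{10}$$
*Almost surely, $W_t$ converges if $z_t$ is bounded, and if $z_t$ converges then its limit is a zero of $h_\alpha$.*

**Proof:** Let $f(z,x)$ be the mean of $d_t\psi(x_t)$ given $z_t=z$ and $x_t=x$. With $\sigma=\sigma_\alpha(z)$, define, component by component,
$$\nu(z,\cdot)=(I-P_\sigma+e\pi_\sigma')^{-1}\big(f(z,\cdot)-h_\alpha(z)\big).$$
This function is smooth in $(\alpha,z)$ and satisfies $\nu-P_\sigma\nu=f-h_\alpha$. Put
$$\xi_t=d_t\psi(x_t)-f(z_t,x_t)+\nu(z_t,x_{t+1})-(P_{\sigma_t}\nu)(z_t,x_t).$$
Then $d_t\psi(x_t)=h_\alpha(z_t)+\xi_t+\nu(z_t,x_t)-\nu(z_t,x_{t+1})$. Also,
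$$\gamma_t\nu(z_t,x_{t+1})=\gamma_{t+1}\nu(z_{t+1},x_{t+1})+O(\gamma_t^2).$$
This proves (9), with $X_t=z_t+\gamma_t\nu(z_t,x_t)$.

Summing (9) gives $W_t-W_T=\sum_{k=T}^{t-1}\gamma_k\xi_k+O(\gamma_T+\omega_T^2)$ for $T\le t\le\tau$. Doob's inequality yields (10), and the martingale convergence theorem yields the convergence of $W_t$. The last claim follows because $\sum_t\gamma_t=\infty$. $\square$

Call a zero of $h_1$ a *sink* if all eigenvalues of the Jacobian there have negative real parts. The second half of the next proof adapts the nonconvergence argument of Pemantle (1990).

**Lemma 5.** *Suppose that the rule is analytic and $\mathrm{Var}(w_t)>0$. For almost every $g$, each bounded set contains finitely many zeros of $h_1$, and the average reward iterates almost surely do not converge to any point other than a sink.*

**Proof:** We first show that, for almost every $g$, the Jacobian at every zero has no eigenvalue on the imaginary axis.

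The set $Z$ in (6) is the image of an $n$-dimensional vector space under an analytic map. For Sarsa scores, the parameters are $z\in\Re^{K+1}$ and $v\in\ker\Psi'$, with $y=D_\sigma^{-1}v$. For lookahead scores, the parameter is $q\in\Re^n$. It determines $\sigma$, and then the $\pi_\sigma$-orthogonal decomposition $q=(\Phi r+\mu e)+y$.

For $\zeta\in Z$, let $A(\zeta)$ be the Jacobian of $h_1$ at $z$ when the reward is $g=F(\zeta)$. The function
$$\chi=\det(A\otimes I+I\otimes A)$$
is analytic in the parameters. It is the product of all sums of two eigenvalues of $A$, so it vanishes if an eigenvalue lies on the imaginary axis.

At parameter zero, we have $z=0$ and $g=0$. Hence $A=-M_{1,\sigma}$ there, and $\chi\ne0$ by Lemma 1. The zero set of $\chi$ is therefore null. So is its image under the smooth map from parameters to rewards, since both spaces have dimension $n$. Fix $g$ outside this image. Every zero of $h_1$ is then hyperbolic, hence isolated, which proves the first claim.

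It remains to exclude convergence to a given zero $z^*$ that has an eigenvalue with positive real part. By the stable manifold theorem, there are smooth local coordinates in which the stable manifold is $\{U=0\}$, where $U$ is the nonempty block of unstable coordinates. Invariance of this manifold gives $G:=DU\,h_1=(A_++o(1))U$ as $z\to z^*$, where $A_+$ is the unstable block of the Jacobian. Choose the basis so that $A_++A_+'$ is positive definite. Then $U'G\ge0$ near $z^*$.

Put $U_t=U(X_t)$. For small $\rho$, large $t$, and $|z_t-z^*|\le\rho$, applying (9) over $n$ steps gives
$$U_{t+n}=U_t+n\gamma_tG(X_t)+\gamma_t\Xi_t+O(\gamma_t^2),\qquad\Xi_t=DU(X_t)\sum_{k=t}^{t+n-1}\xi_k .$$
The vectors $\psi(x)$ span $\Re^{K+1}$, so $DU(z^*)\psi(\bar x)\neq0$ for some $\bar x$. By irreducibility, $\bar x$ occurs among $x_t,\dots,x_{t+n-1}$ with conditional probability bounded below. The terms $w_k\psi(x_k)$ in $\xi_k$ thus give $E[|\Xi_t|^2\mid\mathcal F_t]\ge c$. After decreasing $\rho$ if necessary, we obtain $|U_{t+n}-U_t|\le B\gamma_t$ and
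$$E\big[|U_{t+n}|^2\mid\mathcal F_t\big]\ge|U_t|^2+c\gamma_t^2,\qquad|U_{t+n}|\ge|U_t|+\gamma_t\frac{U_t'\Xi_t}{|U_t|}-B\gamma_t^2, \tag{11}$$
where the fraction is zero if $U_t=0$.

Let $\mathcal A_T$ be the event that $|z_t-z^*|\le\rho$ for all $t\ge T$ and $z_t\to z^*$. Fix a large $T$, condition on $\mathcal F_T$, and consider only the times $T,T+n,T+2n,\dots$. Let $\omega^2\le1$ be the sum of $\gamma_t^2$ over these times. For a constant $L$, let $\tau$ be the first of these times with $|z_t-z^*|>\rho$ or $|U_t|\ge L\omega$. Let $p$ be the conditional probability of $\mathcal A_T\cap\{\tau=\infty\}$.

If $\tau=T$, then $p=0$. Otherwise $|U_{t\wedge\tau}|\le(L+B)\omega$, and $U_{t\wedge\tau}\to0$ on $\mathcal A_T\cap\{\tau=\infty\}$. The first inequality in (11) gives
$$c\,\omega^2p\le\limsup_tE\big[|U_{t\wedge\tau}|^2\mid\mathcal F_T\big]\le(L+B)^2\omega^2(1-p).$$
Hence $p\le p_0$, for some $p_0<1$ independent of $T$.

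Now suppose that $\tau<\infty$ and $|z_\tau-z^*|\le\rho$. Sum the second inequality in (11) from $\tau$ until the iterates leave the ball. The martingale part has variance at most $B\omega^2$, and the remainders total at most $B\omega^2$. For $L$ large enough, Doob's inequality shows that $|U_t|$ stays above $L\omega/3$ throughout, with conditional probability at least $1/2$. In that case $\mathcal A_T$ fails.

We conclude that $\Pr(\mathcal A_T\mid\mathcal F_T)\le(1+p_0)/2$ for all large $T$. The events $\mathcal A_T$ increase with $T$, so Lévy's zero–one law shows that each has probability zero. Their union is $\{z_t\to z^*\}$. $\square$

We can now compare the two runs. The last part of the proof is a lock-in argument of a familiar kind (Borkar, 2002).

**Proposition 4.** *Suppose that the rule is analytic and $\mathrm{Var}(w_t)>0$. For almost every $g$, every initial condition, and every $\delta>0$, there is a $B$ with the following property. For each $\alpha\in[1-1/B,1)$, the two algorithms can be run on a common probability space so that, outside an event of probability $\delta$, convergence of $z_t$ implies all of the following:*

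(a) *the runs have identical states, actions, and rewards for the first $\lfloor(1-\alpha)^{-2}/B\rfloor$ steps;*

(b) $\sup_t|z_t^{(\alpha)}-z_t|\le B(1-\alpha)^{2\beta-1}$;

(c) *$z_t^{(\alpha)}$ converges, and the two limits differ by at most $B(1-\alpha)$.*

For step sizes of order $1/t$, the bound in (b) is $B(1-\alpha)$, the same order as for the equilibria.

**Proof:** Take $g$ as in Lemma 5. If $z_t$ converges, then $\sigma_t$ converges to a positive policy. For a constant $Y$, let $\mathcal G$ be the event that $z_t$ converges to a sink, that $\sup_t|z_t|\le Y$, and that (8) holds. By Lemmas 3 and 5, we can fix $Y$ so that convergence implies $\mathcal G$, except with probability $\delta$.

We first couple the runs up to time $T=\lfloor c_0(1-\alpha)^{-2}\rfloor$. The likelihood ratio of the data up to time $t$, for the discounted algorithm relative to the average reward algorithm, is
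$$\Lambda_t=\prod_{k<t}\frac{\sigma_\alpha(\hat z_k)(x_{k+1})}{\sigma_1(z_k)(x_{k+1})}.$$
Let $\tau$ be the first time that $|z_t|>Y$ or $|\hat z_t-z_t|>Y(1-\alpha)$. Each factor has conditional mean 1. For $k<\tau$, it differs from 1 by at most $B(1-\alpha)$, because action probabilities are smooth and bounded below on bounded sets. Therefore
$$E\big[(\Lambda_{T\wedge\tau}-1)^2\big]\le\big(1+B^2(1-\alpha)^2\big)^T-1\le\delta^2,$$
provided that $c_0$ is small enough.

Use the standard maximal coupling. Generate the average reward run, and with probability $\min\{1,\Lambda_T\}$ give the discounted run the same data up to time $T$. Otherwise, draw its data from the remaining part of its law. After time $T$, continue it with fresh random numbers.

Since $\tau=\infty$ on $\mathcal G$, the probability that $\mathcal G$ occurs and the data differ is at most $E|\Lambda_{T\wedge\tau}-1|\le\delta$. This gives (a), and also $|z^{(\alpha)}_t-z_t|\le Y(1-\alpha)$ for $t\le T$.

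We turn to times $t\ge T$. Only finitely many sinks have norm at most $Y$, so the constants below can be chosen uniformly over them. For each such sink $z^*$, Lyapunov's equation provides a norm and a radius $\rho$ with the following property. For small $\gamma$ and $\alpha$ near or equal to 1, the map $z\mapsto z+\gamma h_\alpha(z)$ has Lipschitz constant at most $1-c\gamma$ on the ball of radius $\rho$ about $z^*$. We use the norm belonging to the limit $z^*$ of $z_t$. By the implicit function theorem, $h_\alpha$ has a zero $z_\alpha^*=z^*+O(1-\alpha)$.

Since $T\to\infty$ as $\alpha\uparrow1$, we have $|z_T-z^*|\le\rho/4$ on $\mathcal G$, except with probability $\delta$. Apply (10) with $R$ large enough to cover all the balls. There is then an $s=O(\omega_T)$ such that, except with probability $2\delta$, each run satisfies $|W_t-W_T|\le s$ up to and including its exit from the ball.

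Define noiseless iterates by $z_T^\circ=z_T$ and $z_{t+1}^\circ=z_t^\circ+\gamma_th_1(z_t^\circ)$. They stay within $\rho/4$ of $z^*$. For the discounted run, put
$$v_t=z_t^{(\alpha)}-(W_t-W_T)-z_t^\circ .$$
Take $\alpha$ so close to 1 that $s\le\rho/4$. As long as $|v_t|\le\rho/4$, both $z_t^\circ+v_t$ and $z_t^{(\alpha)}$ lie in the ball. Since $|h_\alpha(z_t^{(\alpha)})-h_1(z_t^\circ+v_t)|\le B(s+1-\alpha)$, we get
$$|v_{t+1}|\le(1-c\gamma_t)|v_t|+B\gamma_t(s+1-\alpha).$$
We also have $v_T=O(1-\alpha)$. For $\alpha$ near 1, induction shows that $v_t=O(s+1-\alpha)$ for all $t\ge T$, and that the run stays within $3\rho/4$ of $z^*$. The same argument applies to the average reward run. Both runs thus remain within $O(\omega_T+1-\alpha)$ of $z_t^\circ$. Since $\omega_T=O(T^{1/2-\beta})=O((1-\alpha)^{2\beta-1})$, this proves (b).

Finally, the discounted run is bounded, so its $W_t$ has a limit $W_\infty$. For large $t$, the vector $\tilde v_t=z_t^{(\alpha)}-(W_t-W_\infty)-z_\alpha^*$ satisfies
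$$|\tilde v_{t+1}|\le(1-c\gamma_t)|\tilde v_t|+B\gamma_t|W_t-W_\infty| .$$
Hence $z_t^{(\alpha)}\to z_\alpha^*$, which proves (c). The exceptional events have total probability at most $5\delta$, and we replace $\delta$ by $\delta/5$. $\square$

### 4.3. Exceptional rewards

The equilibrium that discounting destroys in Example 1 is one that the average reward algorithm can actually reach. Proposition 4 therefore cannot be extended to every reward. Convergence of this one-sided kind is known for urn processes (Pemantle, 1991).

**Proposition 5.** *In Example 1, let $\gamma_t=1/(t+t_0)$, $r_0=r^*+1/10$, and $\mu_0=0$. As the integer $t_0$ tends to infinity, the probability that average reward TD(0) converges, with $r_t\to r^*$, tends to 1. For every $\alpha<1$, discounted TD(0) almost surely does not converge to any point with $r\ge0$.*

**Proof:** The second claim follows from Lemma 4 and Example 1.

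For the first, let $t_0\ge\eta$ and $\Delta_t=r_t-r^*$. Let $\tau$ be the exit time of $\Delta_t$ from $(0,1/5)$. Before $\tau$, each $\mu_{t+1}$ is a convex combination of $\mu_t$ and a bounded quantity. So $z_t$ is bounded, independently of $t_0$. Since $|f_1''|\le4$, the drift satisfies
$$-\Delta_t^2/3\le f_1(r_t)/6\le0,\qquad t<\tau .$$

Put $T_j=(2^j-1)t_0$ and $s_j=2^{-j/4}/1000$. The step sizes in each block $[T_j,T_{j+1})$ sum to at most 1, and $\omega_{T_j}^2\le2^{1-j}/t_0$. By (10) and a union bound, with probability $1-O(1/t_0)$ we have $|W_t-W_{T_j}|\le s_j$ for all $j$ and all $T_j\le t\le\tau$. We work on this event.

Up to time $\tau$, we have $\Delta_t\le\Delta_0+s_0<0.11$. Suppose that $T_j<\tau$ and $\Delta_{T_j}\ge100s_j$, as is true for $j=0$. For $T_j\le t\le T_{j+1}\wedge\tau$, we then have $\Delta_t\le1.01\Delta_{T_j}$, and so
$$\Delta_t\ge\Delta_{T_j}-s_j-\tfrac13\big(1.01\Delta_{T_j}\big)^2\ge0.9\,\Delta_{T_j}\ge100s_{j+1}.$$
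By induction, $\tau=\infty$.

The difference between $r_t$ and the first component of $W_t$ is nonincreasing and bounded, and $W_t$ converges. Hence $r_t$ and $\sigma_t$ converge, and so does $z_t$, by Lemma 3. By Lemma 4, the limit of $r_t$ is a zero of $f_1$ in $[r^*,\infty)$. It must equal $r^*$. $\square$

## 5. Conclusion

The correspondence between discounted and average reward TD(0) extends to controlled processes for almost every reward, but not for every reward. For equilibria, it holds under all tame rules, at the optimal rate $O(1-\alpha)$. For Boltzmann selection with noisy rewards, it also holds along entire convergent runs, provided that the constant basis function is scaled like $(1-\alpha)^{-1/2}$.

Our comparisons of controlled runs are conditional on convergence of the average reward run. They do not cover runs that fail to converge, or $\varepsilon$-greedy runs that converge to a tie, although Proposition 1 does cover equilibria with ties. Except in Proposition 2, the constants depend on the problem and are not explicit. These cases, together with eligibility traces, remain to be studied.

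## References

Benveniste, A., Métivier, M., & Priouret, P. (1990). *Adaptive algorithms and stochastic approximations*. Berlin: Springer.

Blackwell, D. (1962). Discrete dynamic programming. *Annals of Mathematical Statistics, 33*, 719–726.

Borkar, V. S. (2002). On the lock-in probability of stochastic approximation. *Combinatorics, Probability and Computing, 11*, 11–20.

*Coarse learning in Markov decision problems* (2026). arXiv:2612.17088.

de Farias, D. P., & Van Roy, B. (2000). On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications, 105*, 589–608.

Devraj, A. M., & Meyn, S. P. (2022). Q-learning with uniformly bounded variance. *IEEE Transactions on Automatic Control, 67*. arXiv:2002.10301.

Graves, L. M. (1950). Some mapping theorems. *Duke Mathematical Journal, 17*, 111–114.

Ioffe, A. D. (2007). A Sard theorem for tame set-valued mappings. *Journal of Mathematical Analysis and Applications, 335*, 882–901. arXiv:math/0607697.

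Liu, R., & Olshevsky, A. (2021). Temporal difference learning as gradient splitting. In *Proceedings of the 38th International Conference on Machine Learning*.

Melo, F. S., Meyn, S. P., & Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. In *Proceedings of the 25th International Conference on Machine Learning*.

Naik, A., Wan, Y., Tomar, M., & Sutton, R. S. (2024). Reward centering. *Reinforcement Learning Journal*. arXiv:2405.09999.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability, 18*, 698–712.

Pemantle, R. (1991). When are touchpoints limits for generalized Pólya urns? *Proceedings of the American Mathematical Society, 113*, 235–243.

Sakha, M. S., Kamalapurkar, R., & Meyn, S. (2026). Stability and sensitivity analysis of relative temporal-difference learning: Extended version. arXiv:2603.27874.

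Sutton, R. S., & Barto, A. G. (2018). *Reinforcement learning: An introduction* (2nd ed.). Cambridge, MA: MIT Press.

Tian, H., Chen, Z., Paschalidis, I. Ch., & Olshevsky, A. (2026). Bridging the gap between average and discounted TD learning. arXiv:2605.02103.

Tsitsiklis, J. N., & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control, 42:5*, 674–690.

Tsitsiklis, J. N., & Van Roy, B. (1999). Average cost temporal-difference learning. *Automatica, 35:11*, 1799–1808.

Tsitsiklis, J. N., & Van Roy, B. (2002). On average versus discounted reward temporal-difference learning. *Machine Learning, 49*, 179–191.

Van Roy, B. (2006). Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research, 31:2*, 234–244.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society, 9*, 1051–1094.

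Zhang, S., Zhang, Z., & Maguluri, S. T. (2021). Finite sample analysis of average-reward TD learning and Q-learning. In *Advances in Neural Information Processing Systems 34*.
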